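# How many concave terms are needed in a continuous reformulation of zero-one programming?

Claude

*Autonomous unpublished manuscript*

**Abstract** Logarithmic, power and exponential penalties turn a zero-one program in $n$ variables into an equivalent concave program with $2n$ univariate nonlinear terms. We ask how many terms are necessary when auxiliary variables and linear constraints may be added, the added data are rational, and the penalty must work for every objective. The least number is one for powers with a rational exponent, two for the logarithm, and $\min\{k: k!\ge 2^n\}\sim n/\log_2 n$ for the exponential. These numbers are attained in polynomial size, and no continuous strictly concave function needs more terms than the exponential. For an algebraic function, one term and polynomial size suffice exactly when an arc of its graph, shifted vertically, can be parametrized by rational functions over $\mathbb Q$. If the penalty must also dominate the classical quadratic one and have nonconvexity gap $O(n^3)$, then powers, logarithms and exponentials all need, and admit, $\Theta(n/\log n)$ terms.

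## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be concave and let $P\subseteq\mathbb R^n$ be a polyhedron containing a binary point. The zero-one problem

$$\min\ f(x),\qquad x\in P,\quad x\in\{0,1\}^n \tag{1}$$

has, for all small $\beta>0$, the same minimum points as

$$\min\ f(x)+\frac1\beta\, q(x),\qquad x\in P\cap[0,1]^n,\qquad\text{where } q(x)=\sum_{i=1}^n x_i(1-x_i). \tag{2}$$

This goes back to [6,9,17]. Rinaldi [18] showed that $q$ can be replaced by four other penalties (see also [13]). Each is a sum of $2n$ terms, obtained by applying one of the functions

$$\log t,\qquad -t^{-p},\qquad -e^{-t},\qquad t^p$$

to affine expressions in a single variable $x_i$.

The cost of many global methods grows exponentially with the number of nonlinear terms, but only polynomially with the size of the linear part [10,20]. It is therefore natural to ask how many of the $2n$ terms are needed if the linear part may grow. For a strictly concave function $\varphi$, we study the formulations

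$$\min\ f(x)+\frac1\beta\,G(x,y),\qquad x\in P,\quad (x,y)\in Q, \tag{3}$$

$$G=\ell_0+\sum_{j=1}^k\lambda_j\,\varphi(\ell_j), \tag{4}$$

where $Q$ is a polytope, the $\ell_j$ are affine in $(x,y)$, and $\lambda_j>0$. As in [18], the penalty must make (3) equivalent to (1) for every $f$ and $P$ once $\beta$ is small.

The equivalence results of [18] treat the four functions alike, but the answer to our question separates them. Put

$$\kappa(n)=\min\{k:\ k!\ge 2^n\}=(1+o(1))\,\frac{n}{\log_2 n}.$$

When $Q$, the $\ell_j$ and the $\lambda_j$ are rational, the least possible $k$ is as follows, for every $n\ge1$.

| $\varphi(t)$ | least number of terms |
|---|---|
| $t^p$ with $0<p<1$, or $-t^{-p}$ with $p>0$ ($p$ rational) | $1$ |
| $\log t$ | $2$ |
| $-e^{-t}$ | $\kappa(n)$ |

The lower bounds hold for formulations of any size, and the matching formulations can be built in polynomial time. We also characterize the algebraic functions for which one term and polynomial size suffice. For example, with rational data and rational $p\in(0,1)$, a single copy of the function $t^p+(1-t)^p$ of [18] suffices in polynomial size only for $p=1/2$.

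Two qualifications are in order. The lower bounds in the table are arithmetic: with transcendental coefficients, one logarithm or one exponential is enough. Moreover, a bounded number of terms forces an exponentially large nonconvexity gap, under a normalization given in Sect. 2. With gap $O(n^3)$, the right number is $\Theta(n/\log n)$ for all four functions.

The closest earlier work concerns the hardness of low-rank problems. Pardalos and Vavasis [16] force binary values by one concave square and $O(n^2)$ auxiliary variables, which essentially settles the case $\varphi(t)=-t^2$. Matsui [14] proved that minimizing a product of two positive affine functions is NP-hard. His reduction compares the product with a threshold, and does not need it to be constant on the binary points. Bach, Disser, Huiberts and Mosis [1] construct polytopes with $O(n)$ facets whose $2^n$ vertices project onto a parabola (see also [5]). They treat $|t|^{1+\varepsilon}$ by passing to a short, nearly parabolic arc. We use the ideas of [1,16], but must place the $2^n$ points exactly on the given curve. The number of *integer* variables in extended formulations is studied in [2], and transcendence is used in [4] to bound the number of inequalities. To our knowledge, the number of concave terms had not been determined for the functions of [18].

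Section 2 gives upper and lower bounds for a general function $\varphi$. Section 3 presents four formulations and applies these bounds to them.

## 2 Results on the number of terms

Throughout, $I$ is a nondegenerate interval, $\varphi:I\to\mathbb R$ is continuous and strictly concave, and $n\ge1$. Constants in $O(\cdot)$ may depend on $\varphi$. Let $Q\subseteq[0,1]^n\times\mathbb R^m$ be a nonempty polytope, with points $w=(x,y)$. Let $G$ have the form (4), with $\ell_j(Q)\subseteq I$ for $j\ge1$.

**Definition 1** The pair $(Q,G)$ is a *$\varphi$-penalty with $k$ terms* if the set of $x$-parts of the minimum points of $G$ on $Q$ is $\{0,1\}^n$. It is *rational* if the system defining $Q$, the $\ell_j$ and the $\lambda_j$ have rational coefficients. Its *size* is then the binary encoding length of these data. We denote by $N_\varphi(n)$ the least number of terms of a rational $\varphi$-penalty, of any size.

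The penalties of [18] satisfy this definition with $m=0$ and $k=2n$. The next proposition, a variant of the equivalence argument in [18], shows that the definition is also forced on us. We use the fact that a concave function attaining its minimum over a face at a relative interior point is constant on that face.

**Proposition 1** *The following statements are equivalent.*

(i) *$(Q,G)$ is a $\varphi$-penalty.*

(ii) *For every problem (1) and all sufficiently small $\beta>0$, the $x$-parts of the minimum points of (3) are exactly the minimum points of (1).*

(iii) *For $P=\mathbb R^n$, every linear $f$ and all sufficiently small $\beta>0$, the $x$-part of every minimum point of (3) solves (1).*

*Proof* Subtracting a constant, assume $\min_Q G=0$.

Suppose (i) holds. Let $f^\star$ be the optimal value of (1), and let $R$ be the feasible polytope of (3). Each solution of (1) lifts to a point of $R$ with objective value $f^\star$. Fix a relative interior point $w_F=(x_F,y_F)$ of each nonempty face $F$ of $R$. Take $\beta$ so small that $f(x_F)+G(w_F)/\beta>f^\star$ whenever $G(w_F)>0$.

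Let $w=(x,y)$ solve (3), and let $F$ be the face containing $w$ in its relative interior. The objective is constant on $F$, so $w_F$ also solves (3), and therefore $G(w_F)=0$. Hence $G$ vanishes on $F$. Thus $x$ is binary and $f(x)\le f^\star$. It follows that $x$ solves (1) and that (3) has value $f^\star$, which proves (ii).

Clearly (ii) implies (iii). Suppose (iii) holds. Taking $f=0$ shows that the minimum points of $G$ have binary $x$-parts. Given $z\in\{0,1\}^n$, take $f(x)=\sum_i(1-2z_i)x_i$. For small $\beta$, a solution $w_\beta$ of (3) has $x$-part $z$ and satisfies $G(w_\beta)\le\beta n$. A limit point as $\beta\to0$ minimizes $G$ and has $x$-part $z$. □

Our lower bounds start from a midpoint argument, similar to the one in [12].

**Lemma 1** *Let $(Q,G)$ be a $\varphi$-penalty. For each $z\in\{0,1\}^n$ there is a vertex $w^z$ of $Q$ that minimizes $G$ and has $x$-part $z$. The $2^n$ vectors*

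$$t^z=(\ell_1(w^z),\dots,\ell_k(w^z))$$

*are distinct. If the penalty is rational, they are rational, with encoding length polynomial in its size.*

*Proof* Take a minimum point with $x$-part $z$, and the face $F$ containing it in its relative interior. Since $G$ is constant on $F$, the $x$-parts of the points of $F$ form a convex subset of $\{0,1\}^n$. This subset is $\{z\}$, so any vertex of $F$ can serve as $w^z$.

If $t^z=t^{z'}$ with $z\ne z'$, then $G$ is affine on the segment $[w^z,w^{z'}]$. Its midpoint is then a minimum point with a nonbinary $x$-part, a contradiction. The last claim is the usual bound on the vertices of a rational polytope [19, Theorem 10.2]. □

In particular $k\ge1$. Without auxiliary variables one needs $k\ge n$. Indeed, in that case $Q=[0,1]^n$, and if $k<n$ there is a nonzero direction along which $\ell_1,\dots,\ell_k$ are constant and $\ell_0$ does not increase. A short step in this direction from a suitable vertex gives a nonbinary minimum point.

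To compare the magnitudes of different penalties, we normalize them against (2).

**Definition 2** A $\varphi$-penalty is *dominant* if $G(x,y)-\min_QG\ge q(x)$ on $Q$. Its *nonconvexity gap*, or *gap*, is $\Gamma=\sum_{j=1}^k\Gamma_j$, where $\Gamma_j$ is the largest difference between $\lambda_j\varphi$ and its chord over the interval $\ell_j(Q)$.

For a dominant penalty, every $\beta$ that makes (2) equivalent to (1) also makes (3) equivalent to (1). The gap bounds the error of the secant relaxation of $G$, and equals $n/4$ for the penalty $q$ itself.

The two extreme values of $N_\varphi(n)$ arise under the following assumptions.

**Assumption 1** *There are $T,Y\in\mathbb Q(s)$ with $T$ nonconstant, a real number $\gamma$, and a nonempty open interval $J$ containing no pole of $T$ or $Y$, such that $T(J)\subseteq I$ and*

$$\varphi(T(s))=Y(s)+\gamma\qquad\text{for all } s\in J.$$

**Assumption 2** *The numbers $\varphi(r)$, $r\in I\cap\mathbb Q$, are linearly independent over $\mathbb Q$, and one of them is rational.*

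We shall need the McCormick inequalities [15]. For $\xi\in[0,1]$, write $u\in M(\xi,\omega;L,U)$ for the linear system

$$L\xi\le u\le U\xi,\qquad L(1-\xi)\le\omega-u\le U(1-\xi).$$

The system implies $\omega\in[L,U]$, and for such $\omega$ it is satisfied by $u=\xi\omega$. Since $u-\xi\omega=(1-\xi)u-\xi(\omega-u)$, every solution satisfies

$$|u-\xi\omega|\le(U-L)\,\xi(1-\xi). \tag{5}$$

**Theorem 1** *Suppose that Assumption 1 holds. Then a dominant rational $\varphi$-penalty with one term, $O(n)$ variables and constraints, and gap $O(9^n)$ can be constructed in time polynomial in $n$.*

*Proof* We first build a penalty for the parabola. We then correct it so that the binary points lie exactly on the graph of $\varphi$.

(Part I). This is a linear-size version of the construction in [16]. Put

$$c_i=3^{\,i-1-n},\qquad \sigma_i=\sum_{l\le i}c_lx_l,\qquad \sigma=\sigma_n,\qquad \delta=\sum_{i=1}^nc_ix_i(1-x_i).$$

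For $x\in[0,1]^n$ we have $0\le\sigma\le1/2$ and $3^{-n}q(x)\le\delta\le1$. Also $0\le\sigma_{i-1}\le H_i$, where $H_i=(c_i-3^{-n})/2$. Introduce variables $u_i$ and an affine function $v$ by

$$u_i\in M(x_i,\sigma_{i-1};0,H_i)\quad(1\le i\le n),\qquad v=\sum_{i=1}^n(c_i^2x_i+2c_iu_i). \tag{6}$$

Since $\sigma^2=\sum_i(c_i^2x_i^2+2c_ix_i\sigma_{i-1})$, inequality (5) gives

$$v-\sigma^2\ \ge\ \sum_{i=1}^n(c_i^2-2c_iH_i)\,x_i(1-x_i)=3^{-n}\delta. \tag{7}$$

If $x$ is binary, then $v=\sigma^2$.

(Part II). On a subinterval of $J$ we have $T'\ne0$, and $\varphi$ is analytic on its image. By strict concavity, this subinterval contains a rational point $s_0$ with $\varphi''(T(s_0))<0$. After a shift, assume $s_0=0$. Put $t_0=T(0)$ and

$$\psi(t)=\varphi(t)-\gamma-Y(0)-\frac{Y'(0)}{T'(0)}\,(t-t_0).$$

Then $\psi(t_0)=\psi'(t_0)=0$ and $\psi''(t_0)<0$, and $\psi(T(s))$ is a rational function over $\mathbb Q$. Hence, near $s=0$,

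$$T(s)=t_0+T'(0)s+s^2\frac{A(s)}{D(s)},\qquad \psi(T(s))=-\mu s^2+s^3\frac{B(s)}{D(s)}, \tag{8}$$

where $\mu>0$ is rational, $A,B,D\in\mathbb Q[s]$ and $D(0)=1$. Denote their coefficients by $A_l,B_l,D_l$. Fix an integer $r\ge\max\{3,\deg D,\deg A+2,\deg B+3\}$.

Let $h\in(0,h_0]$ be rational. Here $h_0\le1$ is a small constant such that $|D(s)-1|\le1/2$ on $[0,h_0]$. Define $Q$ by $x\in[0,1]^n$, the constraints in (6), and

$$u_{il}\in M(x_i,\omega_l;0,2),\qquad \omega_{l+1}=\sum_{i=1}^nc_iu_{il}\qquad(1\le i\le n,\ \ 0\le l<r),$$

$$\sum_lD_lh^l\omega_l=1 .$$

All variables are bounded. Every $x\in[0,1]^n$ lifts to $Q$: take $u_i=x_i\sigma_{i-1}$, $\omega_l=\sigma^l/D(h\sigma)$ and $u_{il}=x_i\omega_l$.

In the following estimates, the constants do not depend on $n$, $h$ or the point of $Q$. By (5), $|\omega_{l+1}-\sigma\omega_l|\le2\delta$, so $\omega_l=\sigma^l\omega_0+O(\delta)$. The last constraint then gives $D(h\sigma)\,\omega_0=1+O(\delta)$. Therefore

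$$\omega_l=\frac{\sigma^l}{D(h\sigma)}+O(\delta)\qquad(0\le l\le r). \tag{9}$$

Define

$$\ell_1=t_0+T'(0)h\sigma+h^2\sum_lA_lh^l\omega_{l+2},\qquad G_0=\psi(\ell_1)+\mu h^2v-h^3\sum_lB_lh^l\omega_{l+3}.$$

By (8) and (9), $\ell_1=T(h\sigma)+O(h^2\delta)$. Both $\ell_1$ and $T(h\sigma)$ are within $O(h)$ of $t_0$. If $h_0$ is small enough, they lie in a neighbourhood of $t_0$ in $I$ where $\varphi$ is analytic, and $\psi'=O(h)$ between them. Thus $\psi(\ell_1)=\psi(T(h\sigma))+O(h^3\delta)$. Using (8) and (9) again,

$$\bigl|G_0-\mu h^2(v-\sigma^2)\bigr|\le Ch^3\delta \tag{10}$$

for a constant $C>0$.

Choose $h=\eta\,3^{-n}$, with a fixed positive rational $\eta\le\min\{h_0,\mu/(2C)\}$. From (7) and (10),

$$G_0\ \ge\ \frac\mu2\,3^{-n}h^2\delta\ \ge\ \frac\mu2\,9^{-n}h^2\,q(x),$$

and $G_0=0$ when $x$ is binary. Put $\lambda_1=2\cdot9^n/(\mu h^2)$ and $G=\lambda_1(G_0+\gamma)$. Then $G$ has the form (4) with $k=1$, all its coefficients are rationals of $O(n)$ bits, and $(Q,G)$ is a dominant penalty. The interval $\ell_1(Q)$ has length $O(h)$, so the gap is $O(\lambda_1h^2)=O(9^n)$. □

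For algebraic functions, Assumption 1 cannot be weakened. We recall a consequence of the Mordell–Weil theorem and of Néron's estimates for heights (see [8, Sect. B.6]).

**Proposition 2** *On an absolutely irreducible plane curve over $\mathbb Q$ of positive geometric genus, the number of rational points of encoding length at most $L$ is bounded by a polynomial in $L$.*

**Theorem 2** *Suppose that $F(t,\varphi(t))=0$ on $I$ for an irreducible polynomial $F\in\mathbb R[t,y]$. Then rational one-term $\varphi$-penalties of size polynomial in $n$ exist if and only if Assumption 1 holds. If it fails, there is $c>0$ such that, for all large $n$, every rational one-term $\varphi$-penalty has size at least $2^{cn}$.*

*Proof* By Theorem 1, only the last statement needs proof. The polynomial $F$ has infinitely many real zeros, so it is absolutely irreducible. Let $\Delta$ be its total degree and $d\ge1$ its degree in $y$. Call $\gamma\in\mathbb R$ *good* if $F(t,y+\gamma)$ is a real multiple of a rational polynomial.

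Take a rational one-term penalty with $2^n>\Delta^2$, and put $\gamma=\min_QG/\lambda_1$. By Lemma 1, the points

$$(t^z,\ \varphi(t^z)-\gamma)=(t^z,\ -\ell_0(w^z)/\lambda_1)$$

are $2^n$ distinct rational zeros of $F(t,y+\gamma)$. By Bézout's theorem, the polynomials of degree at most $\Delta$ vanishing at these points are the scalar multiples of $F(t,y+\gamma)$. This space is defined by rational linear equations, so $\gamma$ is good. If no number is good, there is therefore nothing to prove.

Otherwise fix a good $\gamma_0$, independent of $n$, and a nonzero rational multiple

$$F_0=a(t)\,y^d+b(t)\,y^{d-1}+\cdots$$

of $F(t,y+\gamma_0)$. Put $\theta=\gamma-\gamma_0$. For some $\rho\neq0$, the polynomial $\rho F_0(t,y+\theta)$ is rational. Its two leading coefficients in $y$ are $\rho a$ and $\rho(b+d\theta a)$, so $\rho$ and $\theta$ are rational.

Consequently $(t^z,\varphi(t^z)-\gamma_0)$ is a rational point of the fixed curve $\mathcal C=\{F_0=0\}$. Its second coordinate is a rational root of $F_0(t^z,\cdot)$, which is a nonzero polynomial by irreducibility. So $\mathcal C$ has $2^n$ rational points whose encoding length is polynomial in the size of the penalty. The claim follows if $\mathcal C$ has finitely many rational points. By Proposition 2, it also follows if $\mathcal C$ has positive genus.

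In the remaining case, $\mathcal C$ has genus zero and a smooth rational point, so it is birational to the line over $\mathbb Q$. Let $(T,Y)$ be the parametrization and $S$ its inverse. On a subinterval of $I$ avoiding finitely many exceptional points, the map $t\mapsto S(t,\varphi(t)-\gamma_0)$ is continuous and injective. Its image contains an open interval $J$ on which Assumption 1 holds, with constant $\gamma_0$. This case is therefore excluded. □

We now turn to the opposite extreme.

**Theorem 3** *For every $\varphi$, a rational $\varphi$-penalty with $\kappa(n)$ terms can be constructed in time polynomial in $n$. If Assumption 2 holds, then $N_\varphi(n)=\kappa(n)$.*

*Proof* (Part I). Let $k=\kappa(n)$, and let $r_1<\dots<r_k$ be equally spaced rationals spanning a fixed subinterval of $I$. For a doubly stochastic $k\times k$ matrix $X$, concavity gives

$$G=\sum_{i=1}^k\varphi\Bigl(\sum_{j=1}^kr_jX_{ij}\Bigr)\ \ge\ \sum_{i,j}X_{ij}\,\varphi(r_j)=\sum_{j=1}^k\varphi(r_j).$$

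By strict concavity, equality holds exactly when $X$ is a permutation matrix. (For quadratic $\varphi$, such a term is used to regularize permutation problems in [11].)

The lexicographic rank of a permutation, an integer in $\{0,\dots,k!-1\}$, is computable in polynomial time. So we can construct in polynomial time a circuit of AND and NOT gates that maps a permutation matrix to the last $n$ binary digits of its rank. Give each gate a variable $g\in[0,1]$. Impose $g=1-a$ for a NOT gate with input $a$, and

$$g\le a,\qquad g\le b,\qquad g\ge a+b-1$$

for an AND gate with inputs $a,b$. Let $Q$ be defined by these constraints, with the entries of the doubly stochastic matrix $X$ as inputs and $x$ as output.

When $X$ is a permutation matrix, the constraints have exactly one solution, namely the Boolean values of the gates. Since $k!\ge2^n$, every binary vector occurs as an output. Hence $(Q,G)$ is a penalty.

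(Part II). Suppose that Assumption 2 holds, with $\varphi(r_0)$ rational; note that $\varphi(r_0)\neq0$. Take a rational penalty with $k$ terms. For $z\in\{0,1\}^n$ and $r\in I\cap\mathbb Q$, put

$$\nu_z(r)=\sum_{j:\ t^z_j=r}\lambda_j .$$

From $G(w^z)=G(w^{z'})$ we get

$$\sum_r\bigl(\nu_z(r)-\nu_{z'}(r)\bigr)\varphi(r)\ \in\ \mathbb Q=\mathbb Q\,\varphi(r_0).$$

Linear independence yields $\nu_z(r)=\nu_{z'}(r)$ for $r\ne r_0$. The same holds at $r_0$, since both total masses equal $\sum_j\lambda_j$. So $\nu_z=\nu$ does not depend on $z$.

Choose a permutation $\pi$ with $t^z_{\pi(1)}\le\dots\le t^z_{\pi(k)}$. Since the $\lambda_j$ are positive, $t^z_{\pi(i)}$ is the least $r$ such that

$$\sum_{r'\le r}\nu(r')\ \ge\ \lambda_{\pi(1)}+\dots+\lambda_{\pi(i)}.$$

Thus $\pi$ determines $t^z$. By Lemma 1, $2^n\le k!$. □

The last general result involves no arithmetic. It uses the subdivision idea behind approximation schemes for low-rank problems [20].

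**Theorem 4** *Every dominant $\varphi$-penalty with $k$ terms and gap $\Gamma$, rational or not, satisfies*

$$(8\Gamma+2)^k\ge2^n .$$

*Proof* Let $\psi_j$ be $\lambda_j\varphi$ minus its chord over $\ell_j(Q)$. Then $0\le\psi_j\le\Gamma_j$, and $G-\sum_j\psi_j(\ell_j)$ is affine. Put $m_j=\lfloor4k\Gamma_j\rfloor+1$. The function $\psi_j$ is monotone on each side of a maximum point. Hence $\ell_j(Q)$ can be covered by $2m_j$ intervals, on each of which $\psi_j$ varies by at most $\Gamma_j/m_j<1/(4k)$.

Suppose that $z\ne z'$ and that $t^z_j$ and $t^{z'}_j$ lie in a common interval for every $j$. At the midpoint of $w^z$ and $w^{z'}$ we would have $G-\min_QG<1/4$ and $q\ge1/4$, contrary to dominance. Therefore

$$2^n\le\prod_{j=1}^k2m_j\le\prod_{j=1}^k(8k\Gamma_j+2)\le(8\Gamma+2)^k,$$

where the last step is the inequality of arithmetic and geometric means. □

Under Assumption 1, this bound has the right exponential order. For $1\le k\le n$, split the variables into $k$ nearly equal blocks and apply Theorem 1 to each. The result is a dominant penalty with $k$ terms and gap $O(k\,9^{n/k})$, while Theorem 4 requires a gap of at least $(2^{n/k}-2)/8$.

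## 3 Penalty functions with few terms

We now treat the functions of [18] in turn. By Proposition 1, each formulation below is equivalent to (1) for small $\beta$ once its pair $(Q,G)$ is shown to be a penalty.

**Formulation 1**

$$\min\ f(x)+\frac1\beta\bigl[\ell_0(x,y)+\lambda_1\varphi(\ell_1(x,y))\bigr],\qquad x\in P,\quad(x,y)\in Q.$$

Here $\varphi(t)=t^p$ with $0<p<1$, or $\varphi(t)=-t^{-p}$ with $p>0$, on $I=(0,\infty)$. The exponent $p$ is rational, and $Q,\ell_0,\ell_1,\lambda_1$ are given by Theorem 1.

**Proposition 3** *For rational $p$, Formulation 1 is well defined, and $N_\varphi(n)=1$. For all $p$ outside a countable set, the same functions on $(0,\infty)$ have $N_\varphi(n)=\kappa(n)$.*

*Proof* If $p=a/b$ with positive integers $a,b$, Assumption 1 holds on $J=(0,\infty)$ with $T(s)=s^b$ and $Y(s)=s^a$ or $Y(s)=-s^{-a}$. Apply Theorem 1.

For the second claim, consider a nontrivial relation $\sum_i\alpha_ir_i^{\pm p}=0$, with rational $\alpha_i$ and distinct positive rational $r_i$. By Rolle's theorem, it holds for only finitely many real $p$. There are countably many such relations, and $\varphi(1)=\pm1$. So Assumption 2 holds outside a countable set, and Theorem 3 applies. □

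One may also regard the symmetric function $t^p+(1-t)^p$ of [18] as a single term. The answer then changes.

**Proposition 4** *Let $p\in(0,1)$ be rational and let $\varphi(t)=t^p+(1-t)^p$ on $[0,1]$. Rational one-term $\varphi$-penalties of polynomial size exist if and only if $p=1/2$.*

*Proof* For $p=1/2$, Assumption 1 holds on $J=(0,1)$ with

$$T(s)=\Bigl(\frac{2s}{1+s^2}\Bigr)^2,\qquad Y(s)=\frac{1+2s-s^2}{1+s^2}.$$

Otherwise $p=a/b$ in lowest terms, with $b\ge3$. The graph of $\varphi$ lies on the image of the Fermat curve $u^b+v^b=1$ under the map $(t,y)=(u^b,u^a+v^a)$.

The extension $\mathbb C(u,v)/\mathbb C(t)$ is Galois, with automorphisms $(u,v)\mapsto(\zeta u,\zeta'v)$, where $\zeta^b=\zeta'^b=1$. Such an automorphism fixes $y$ only if $(\zeta^a-1)u^a+(\zeta'^a-1)v^a=0$. As $u/v$ is nonconstant and $\gcd(a,b)=1$, this forces $\zeta=\zeta'=1$. Hence $\mathbb C(t,y)=\mathbb C(u,v)$, and the image is an irreducible curve of genus $(b-1)(b-2)/2>0$.

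Such a curve admits no nonconstant rational map from the line. So Assumption 1 fails, and Theorem 2 applies. □

Formulations 2 and 4 use a *switch*, which is a comparator constraint as in [7] with an added control variable. The switch with inputs $(a,b)$, outputs $(u,v)$, control $\xi\in[0,1]$ and margin $\epsilon>0$ is the system

$$u+v=a+b,\qquad u\ge a+\epsilon\xi,\qquad v\ge a+\epsilon(1-\xi). \tag{11}$$

Every solution satisfies

$$u,v\in[a,b],\qquad uv-ab=(u-a)(v-a)\ge\epsilon^2\xi(1-\xi). \tag{12}$$

If $b-a\ge\epsilon$, then $(u,v)=(a,b)$ is a solution for $\xi=0$, and $(u,v)=(b,a)$ is a solution for $\xi=1$.

**Formulation 2**

$$\begin{aligned}\min\ \ &f(x)+\frac1\beta\,(\log u_n+\log v_n)\\ &u_i+v_i=u_{i-1}+\rho_iv_{i-1},\\ &u_i\ge u_{i-1}+\epsilon x_i,\qquad v_i\ge u_{i-1}+\epsilon(1-x_i)\qquad(1\le i\le n),\\ &x\in P\cap[0,1]^n,\end{aligned}$$

with $u_0=v_0=1$, $\epsilon=3^{-n}$ and $\rho_i=1+3^{i-1}\epsilon$.

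**Proposition 5** *Formulation 2 defines a rational penalty, and $N_{\log}(n)=2$.*

*Proof* The $i$-th group of constraints is a switch with inputs $(u_{i-1},\rho_iv_{i-1})$. Put $R_i=\rho_1\cdots\rho_i$ and $R_0=1$. By (12) and induction, $u_i,v_i\in[1,R_i]$. Since $e^s\le1+2s$ on $[0,1]$,

$$R_{i-1}\le\exp\Bigl(\frac{(3^{i-1}-1)\epsilon}{2}\Bigr)\le\rho_i-\epsilon .$$

So the second input of every switch exceeds the first by at least $\epsilon$. By (12),

$$u_iv_i\ge\rho_iu_{i-1}v_{i-1}+\epsilon^2x_i(1-x_i),\qquad\text{and hence}\qquad u_nv_n\ge R_n+\epsilon^2q(x).$$

For binary $x$, let each switch keep or exchange its inputs according to $x_i$. This gives a feasible point with $u_nv_n=R_n$. Thus the formulation defines a penalty with two terms.

Suppose a rational penalty with one term exists, and take $z\ne z'$. Then

$$\log\frac{t^z}{t^{z'}}=\frac{\ell_0(w^{z'})-\ell_0(w^z)}{\lambda_1}$$

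is rational, and it is nonzero by Lemma 1. So a nonzero rational power of $e$ is rational, contrary to Hermite's theorem that $e$ is transcendental. □

In particular, the product $u_nv_n$ is an exact penalty. This sharpens the reduction in [14] to an equivalence that uses $2n$ auxiliary variables and coefficients of $O(n)$ bits.

**Formulation 3**

$$\min\ f(x)-\frac1\beta\sum_{i=1}^{\kappa(n)}\exp\Bigl(-\sum_{j=1}^{\kappa(n)}j\,X_{ij}\Bigr),\qquad x\in P,\quad(x,X,g)\in Q,$$

where $Q$ is the polytope in the proof of Theorem 3 and $g$ is the vector of gate variables.

**Proposition 6** *Formulation 3 defines a rational penalty, and $N_\varphi(n)=\kappa(n)$ for $\varphi(t)=-e^{-t}$.*

*Proof* The first claim is Part I of the proof of Theorem 3, with $r_j=j$. Finitely many numbers $e^{-r}$ with distinct rational $r$ are distinct integer powers of $e^{1/N}$ for some positive integer $N$. This number is transcendental, so they are linearly independent over $\mathbb Q$. Since $\varphi(0)=-1$, Assumption 2 holds, and Theorem 3 gives the second claim. □

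The last formulation has $O(n/\log n)$ terms, linear size and a polynomial gap. Suppose that $\varphi$ is twice continuously differentiable, with $\varphi''\le-\mu<0$, on an interval $[t_0,t_0+\theta]\subseteq I$, where $t_0$, $\theta>0$ and $\mu$ are rational. All the functions of [18] have this property.

Let $d$ be the least positive integer with $d\,2^{d-1}\ge n$, and put

$$K=2^d,\qquad \psi(s)=\frac{K^2}{\mu\theta^2}\,\varphi\Bigl(t_0+\frac{\theta s}{K}\Bigr)\quad(0\le s\le K).$$

**Formulation 4**

$$\min\ f(x)+\frac1\beta\sum_{j=0}^{K-1}\psi(v^d_j),\qquad x\in P,$$

subject to the following butterfly network of switches. Set $v^0_j=j$ for $0\le j<K$. For $r=1,\dots,d$ and each $j$ with $\lfloor j/2^{r-1}\rfloor$ even, put $j'=j+2^{r-1}$. Impose a switch (11) with inputs $(v^{r-1}_j,v^{r-1}_{j'})$, outputs $(v^r_j,v^r_{j'})$ and margin $1$. Each of the $d\,2^{d-1}$ switches has its own control in $[0,1]$. The variables $x_1,\dots,x_n$ are $n$ of these controls, and the others are auxiliary.

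**Proposition 7** *Formulation 4 defines a dominant rational $\varphi$-penalty with $K=O(n/\log n)$ terms, $O(n)$ variables and constraints, and gap $O(K^3)$.*

*Proof* We claim that

$$2^r\lfloor j/2^r\rfloor\ \le\ v^r_j\ \le\ 2^r\lfloor j/2^r\rfloor+2^r-1 .$$

This is clear for $r=0$. If it holds at level $r-1$, the two inputs of a switch at level $r$ lie in the lower and upper parts of the stated interval, and $b-a\ge1$. By (12), the outputs lie between the inputs, which proves the claim.

Since $\psi''\le-1$, the function $\psi(s)+s^2/2$ is concave. The outputs $u,v$ of a switch lie in $[a,b]$ and have sum $a+b$. Hence

$$\psi(u)+\psi(v)-\psi(a)-\psi(b)\ \ge\ \frac{a^2+b^2-u^2-v^2}{2}=uv-ab\ \ge\ \xi(1-\xi).$$

Summing over all switches gives

$$\sum_j\psi(v^d_j)\ \ge\ \sum_j\psi(j)+q(x).$$

For any binary choice of the controls, the switches can permute their inputs, and then equality holds. So we have a dominant penalty.

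The minimality of $d$ gives $d\,2^{d-1}=O(n)$ and $K=O(n/\log n)$. Finally, $\psi''=O(1)$ on $[0,K]$, so each term has gap $O(K^2)$. □

Together with Theorem 4, this yields the following.

**Corollary 1** *Let $\varphi$ be one of the four functions of [18], and fix $C\ge3$. For large $n$, the least number of terms of a dominant $\varphi$-penalty with gap at most $n^C$ is $\Theta(n/\log n)$. This holds whether or not the data are required to be rational.*

*Remark* Rationality is essential for the lower bounds in Propositions 5 and 6. Put $h_i=4^{\,i-1-n}$, $H_i=\sum_{l<i}h_l<h_i/3$ and $\tau=\sum_ih_ix_i$. Consider the polytope given by $x\in[0,1]^n$, $y_0=1$ and

$$u_i\in M(x_i,y_{i-1};1,e^{H_i}),\qquad y_i=y_{i-1}+(e^{h_i}-1)\,u_i\qquad(1\le i\le n).$$

Every binary $x$ lifts to a point with $y_n=e^\tau$. For $0<h\le1/4$ and $\xi\in[0,1]$ we have

$$1+(e^h-1)\xi\ \ge\ e^{h\xi}+\frac{h^2}{2}\,\xi(1-\xi),\qquad (e^h-1)(e^{h/3}-1)\le\frac25h^2 .$$

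Combining these with (5) and $y_{i-1}\ge1$ gives

$$y_i\ \ge\ y_{i-1}e^{h_ix_i}+\frac{h_i^2}{10}\,x_i(1-x_i).$$

So $y_n>e^\tau$ unless $x$ is binary. Both $\log y_n-\tau$ and $y_n-e^\tau$ are therefore one-term penalties with real data. The bound of Theorem 4 still applies to their dominant multiples.
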